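# The Price of Sparse Measurement Vectors in Gaussian Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy is lost when a Gaussian signal is sensed with $m$ vectors having at most $s$ nonzero entries each, as in the sparse variant of Info-Greedy Sensing. The benchmark is the mean squared error of the best $m$ unrestricted noiseless measurements. For noiseless measurements and every $s\ge3$, the worst-case ratio of the two errors, over all dimensions and covariance matrices, is $1+\Theta\big(\sqrt{m/(s\ln(em/s))}\big)$ for $s\le m$ and $1+\Theta(m/s)$ for $s\ge m$. The lower bound holds for all $s\ge1$, covers adaptive and noisy schemes, and requires only that the total number of nonzeros be at most $ms$. In particular, guaranteeing a ratio $1+\varepsilon$ with $\varepsilon\le1/256$ takes $\Omega(m^2/\varepsilon)$ nonzeros. The matching construction shows that three nonzeros per vector improve the ratio $m+1$ of coordinate sampling to order $\sqrt{m/\ln(em)}$. We do not bound the power that this construction needs under noise. For $s=2$ we obtain the ratio $O(\sqrt m)$ when the covariance has rank at most $m$ apart from a white component.

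## I. Introduction

A linear measurement that involves few entries of a signal is often much cheaper than one that involves all of them. In a sensor network, for instance, it requires only a few nodes to communicate. It is therefore natural to ask what is lost by insisting on sparse measurement vectors.

Braun, Pokutta and Xie [1] introduced Info-Greedy Sensing, in which each measurement maximizes the conditional mutual information with the signal. For a Gaussian signal and low noise, it measures the leading eigenvectors of the covariance matrix, which is optimal for the mean squared error. Section V of [1] adds the constraint that each vector has at most $s$ nonzeros (called $k_0$ there) and proposes a cutting-plane heuristic. An experiment in dimension ten shows only a small loss, but no guarantee is given. We ask how good any method for this problem can be.

Greedy sensing of Gaussian signals has also been studied in [2], and under model mismatch in [3]. The cost of sparse random measurements for recovering the support of a sparse signal is analyzed in [4], [5].

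The results closest to ours come from matrix approximation. For $s=1$ the problem is column subset selection, and the worst-case ratio is exactly $m+1$ [6]. Better ratios are possible if more than $m$ columns may be kept [7], [8]. Magdon-Ismail and Boutsidis [9] used column selection to construct $m$ vectors with $O(m/\varepsilon)$ nonzeros each and ratio $1+\varepsilon$. The accompanying lower bound counts the coordinates used by all the vectors together, so it forces only $\Omega(1/\varepsilon)$ nonzeros per vector. We know of no earlier result closing this factor-$m$ gap, nor of an upper bound $o(m)$ on the ratio for bounded $s$.

In this work, (1) we prove a lower bound on the error of every sequential scheme with a given number of nonzeros, which closes the gap just described; (2) we match the bound up to constants, including its logarithmic factor, for noiseless measurements and all $s\ge3$; and (3) for $s=2$ we match it up to a factor $O(\sqrt{\ln(em)})$ for signals lying in an $m$-dimensional subspace plus white noise.

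Section II states the problem and the main theorem. Section III presents the lower bound and Section IV the constructions. Section V contains examples, and Section VI concludes. The proofs are in the Appendix.

We write $[n]=\{1,\dots,n\}$, and $e_i$ for the $i$th coordinate vector. A vector is $s$-sparse if it has at most $s$ nonzero entries. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $V^+$ is the pseudoinverse of $V$. For a covariance matrix $\Sigma$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, we put $\tau_k(\Sigma)=\sum_{i>k}\lambda_i$.

## II. Formulation

Let $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$; a known mean makes no difference. For a sensing matrix $A$ with rows $a_1^\top,\dots,a_m^\top$, the error of noiseless sensing is
$$\mathcal E(A)=\mathbb E\,\big\|x-\mathbb E[x\mid Ax]\big\|^2 .$$
It depends only on the row space of $A$. For positive definite $\Sigma$ it is continuous on matrices of full row rank. Its minimum over all $m\times n$ matrices is $\tau_m(\Sigma)$, which is also the low-noise limit of the error of unrestricted Info-Greedy Sensing.

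**Definition II.1 (Price of sparsity).** Let
$$\kappa(m,s)=\sup_{n>m,\ \Sigma\succ0}\ \inf_A\ \frac{\mathcal E(A)}{\tau_m(\Sigma)},$$
where $A$ ranges over the $m\times n$ matrices with $s$-sparse rows.

Define
$$\varphi(u)=\begin{cases}u,&0<u\le1,\\[2pt] \sqrt{u/\ln(eu)},&u\ge1.\end{cases}$$

**Theorem II.2 (Price of sparsity).** There are absolute constants $c,C>0$ such that for all integers $m\ge1$ and $s\ge3$,
$$c\,\varphi(m/s)\le\kappa(m,s)-1\le C\,\varphi(m/s).$$
The lower bound also holds for $s=1,2$.

Our lower bound applies to a wider class of procedures. A *sequential scheme* chooses $a_i$ from the earlier outcomes and an independent random seed. It observes $a_i^\top x+w_i$ or $a_i^\top(x+w)$, where the noise is independent of $x$ and may be zero. After $m$ measurements it returns an arbitrary estimate $\widehat x$. No power constraint is imposed.

## III. Lower bound

The hard signals belong to the low-rank model of [1]: they lie in a subspace, up to white Gaussian noise.

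**Theorem III.1 (Lower bound for sequential schemes).** Let $m,s\ge1$. There are $n>m$, a number $\lambda>0$ and an $n\times m$ matrix $U$ with orthonormal columns such that the following holds for $\Sigma=I+\lambda UU^\top$. Every sequential scheme whose $m$ vectors always have at most $ms$ nonzeros in total satisfies $\mathbb E\|x-\widehat x\|^2\ge\rho\,\tau_m(\Sigma)$, where we may take

1. $\rho=1+\dfrac{m}{256s-m}$ if $s\ge m$;
2. $\rho=\dfrac{\varphi(m/s)}{356}$ if $s\le m$.

Taking $s=\lfloor m/(256\varepsilon)\rfloor$ in the first part gives the following consequence.

**Corollary III.2 (Nonzeros needed for near-optimal error).** Let $0<\varepsilon\le1/256$. A nonzero budget that allows $m$ measurements to reach error at most $(1+\varepsilon)\tau_m(\Sigma)$ for every $n$ and $\Sigma$ must exceed $m\lfloor m/(256\varepsilon)\rfloor$.

Thus the sparsity $O(m/\varepsilon)$ achieved in [9] is optimal for the individual vectors, even on average.

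To prove the theorem, we need a subspace that is far from every subspace with a sparse basis. A net argument is awkward here, since a sparse basis can be very badly conditioned, and Section IV shows that such bases are useful. Instead we bound the dimension of a space of polynomials. This way of passing from moments to a supremum is in the spirit of Barvinok [10].

**Lemma III.3 (A subspace far from all sparse row spaces).** Let $n>m$, $n\ge s$ and $q\ge1$ be integers, and put $p=\min\{m,n-m\}$. There is an $n\times m$ matrix $U$ with orthonormal columns such that every $m\times n$ matrix $A$ of rank $m$ with at most $ms$ nonzeros satisfies
$$\left(\frac{\det(AU)^2}{\det(AA^\top)}\right)^{1/p}\le\frac{p+2q}{n}\left(\frac{e^2n(q+s)}{s^2}\right)^{ms/(pq)}. \tag{1}$$

The left side is the geometric mean of the squared cosines of the $p$ principal angles that can be nonzero.

## IV. Matching constructions

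### A. Three or more nonzeros

The construction first measures $m-d$ single coordinates. It finishes with $d$ combinations of $O(d)$ further coordinates, and these combinations are too dense to be measured directly. We compute them by a small linear circuit and let each single-coordinate measurement carry one gate of that circuit.

For $R\subseteq[n]$, let $\Sigma_R$ be the conditional covariance of the remaining coordinates given $x_R$. The first lemma is a partial form of the bound in [6]. Its proof uses a selection rule like that of [11].

**Lemma IV.1 (Single coordinates).** Let $\Sigma\succ0$ and $0\le d\le m<n$. There is a set $R$ of size $m-d$ with
$$\tau_d(\Sigma_R)\le\frac{m+1}{d+1}\,\tau_m(\Sigma).$$

The last $d$ measurements need only bounded precision on average.

**Lemma IV.2 (Integer combinations).** Let $x'\sim\mathcal N(0,\Sigma')$ have dimension greater than $d\ge1$. There are a set $J$ of at most $4d$ coordinates, a positive diagonal matrix $D$, and a $d\times|J|$ integer matrix $Z$ of rank $d$ such that

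1. every row of $Z$ has $\ell_1$-norm at most $24d$;
2. $x'$ can be estimated from $ZDx'_J$ with mean squared error at most $37\tau_d(\Sigma')$.

A *linear circuit of fan-in $f$* consists of inputs, an ordered list of gates, and outputs. Each gate or output is a linear combination of at most $f$ inputs and earlier gates. Outputs are not counted as gates. The next lemma is Lupanov's table method [12], adapted to our matrices. It supplies the logarithmic factor in Theorem II.2.

**Lemma IV.3 (Small circuits).** Let $s\ge3$ and $1\le b\le d$ be integers. Every matrix $ZD$ as in Lemma IV.2 is computed by a linear circuit of fan-in $s-1$ whose number of gates is at most
$$\frac{5d\,8^b}{b}+\frac{87d^2}{bs}. \tag{2}$$

Encoding a computation in a sparse matrix with auxiliary variables is a classical device; see, e.g., [13]. Here we have no spare variables or measurements. We use coordinates of the signal itself as the auxiliary variables and recover them in a limit.

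**Lemma IV.4 (Measuring a circuit).** Let $R,J\subseteq[n]$ be disjoint. Suppose that a linear circuit of fan-in $s-1$ with at most $|R|$ gates computes $d$ linearly independent forms $c_1^\top x,\dots,c_d^\top x$ from the inputs $x_J$. Then there are matrices $A_\eta$, $\eta>0$, with $|R|+d$ rows, all $s$-sparse, whose row spaces converge as $\eta\to0$ to
$$\operatorname{span}\big(\{e_i:i\in R\}\cup\{c_1,\dots,c_d\}\big).$$

> **Algorithm 1: Sparse sensing for $s\ge3$ and $m/s\ge e^8$**
>
> 1. Set $b=\lfloor\ln(m/s)/8\rfloor$ and $d=\lfloor\sqrt{msb}/14\rfloor$.
> 2. Choose $R$ by Lemma IV.1.
> 3. Choose $J,D,Z$ by Lemma IV.2 with $\Sigma'=\Sigma_R$.
> 4. Build the circuit of Lemma IV.3 for $ZD$.
> 5. Measure with the matrix $A_\eta$ of Lemma IV.4, for small $\eta$.
> 6. Return the posterior mean.

**Theorem IV.5 (Upper bound for $s\ge3$).** Let $s\ge3$ and $u=m/s$. Then $\kappa(m,s)\le37\max\{1,8u\}$. If $u\ge e^8$, then
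$$\kappa(m,s)\le4144\sqrt{u/\ln u}.$$

**Remark IV.6.** The construction is nonadaptive, while the lower bound allows adaptivity. It also bounds the sparsity of every row, while the lower bound restricts only the total. So for $s\ge3$ neither relaxation changes the order of $\kappa-1$.

If noise is added after the measurement, scaling up the rows approaches the noiseless error. However, $A_\eta$ is badly conditioned for small $\eta$, and we make no claim about the power this requires.

### B. Two nonzeros

Circuits of fan-in one cannot add, so Algorithm 1 does not apply to $s=2$. A different argument covers the low-rank model. It combines a maximum-volume choice of coordinates, as in [14], with the Kadison–Singer theorem [15].

**Theorem IV.7 (Upper bound for $s=2$, low rank plus white noise).** Let $\Sigma=\Sigma_0+\sigma^2I$, where $\Sigma_0\succeq0$ has rank at most $m<n$ and $\sigma>0$. There is an $m\times n$ matrix $A$ with 2-sparse rows such that
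$$\mathcal E(A)\le(1+355\sqrt m)\,\tau_m(\Sigma).$$

The instances of Theorem III.1 are of this form. Hence the worst-case ratio in this model for $s=2$ lies between the orders $\sqrt{m/\ln(em)}$ and $\sqrt m$.

## V. Examples

*1) One nonzero.* Let $n=m+1$ and $\Sigma=I+\lambda(I-\mathbf 1\mathbf 1^\top/n)$, so that $\tau_m(\Sigma)=1$. Measuring every coordinate except $j$ leaves the error $1/[\Sigma^{-1}]_{jj}$, which tends to $m+1$ as $\lambda\to\infty$. This is the familiar extremal example for column selection [6]. It belongs to the model of Theorem IV.7, where a second nonzero therefore lowers the worst-case ratio from $m+1$ to $O(\sqrt m)$.

*2) A circuit with two gates.* Consider the 3-sparse measurements
$$y_1=x_1-\eta(x_3+x_4),\qquad y_2=x_2-x_1-\eta x_5,\qquad y_3=x_2+\eta(x_6+x_7).$$
Then $(y_3-y_2-y_1)/\eta=x_3+\dots+x_7$, while $y_1\to x_1$ and $y_1+y_2\to x_2$ as $\eta\to0$. Three measurements thus yield two coordinates and a sum of five others.

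*3) The greedy rule does not attain the bound.* Let $m=1$ and $n\ge s+3$. Let $x_1$ have variance $s+1$, and let $x_2=\dots=x_n$ be one standard normal variable independent of $x_1$. Among $s$-sparse unit vectors, $\pm e_1$ maximizes $a^\top\Sigma a$ and hence the mutual information under white measurement noise. Measuring $x_1$ leaves an error of at least $n-1$. Measuring $x_2$ leaves $s+1=\tau_1(\Sigma)$ in the low-noise limit. So even exact sparse Info-Greedy Sensing with unit vectors has no guarantee independent of $n$.

## VI. Conclusion

For noiseless sensing of Gaussian signals with $s\ge3$ nonzeros per vector, we have determined the worst-case excess error up to constant factors. No design method, greedy or otherwise, can guarantee a constant ratio with $s=o(m)$. On the other hand, three nonzeros already give more than a quadratic improvement over coordinate sampling. The case $s=2$ remains open for general covariance matrices, as does the trade-off between sparsity and power at a fixed number of measurements.

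## Appendix A. Results used from the literature

**Theorem A.1 (Dual-set sparsification [8], building on [16]).** Let $v_1,\dots,v_N\in\mathbb R^d$ satisfy $\sum_iv_iv_i^\top=I$, let $\omega_1,\dots,\omega_N\ge0$, and let $r$ be an integer with $d<r<N$. There are weights $t_i\ge0$, at most $r$ of them nonzero, such that
$$\sum_it_iv_iv_i^\top\succeq\big(1-\sqrt{d/r}\big)^2I,\qquad\sum_it_i\omega_i\le\sum_i\omega_i .$$

**Theorem A.2 (Relative-error column selection [8]).** There is an absolute constant $C_0$ with the following property. For every matrix $X$, every $m\ge1$ and every $\varepsilon\in(0,1)$, there are at most $C_0m/\varepsilon$ columns of $X$ whose span contains the columns of a matrix $X'$ of rank at most $m$ with
$$\|X-X'\|_F^2\le(1+\varepsilon)\,\tau_m(X^\top X).$$

**Theorem A.3 (Kadison–Singer [15, Corollary 1.5]).** If $\sum_ik_ik_i^\top=I$ and $\|k_i\|^2\le\zeta$ for all $i$, then the indices can be split into two parts, each with $\big\|\sum k_ik_i^\top\big\|\le(1/\sqrt2+\sqrt\zeta)^2$.

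Only Theorem IV.7 uses Theorem A.3.

## Appendix B. Proofs

*Proof of Lemma III.3.* Let $U$ be uniformly distributed on the $n\times m$ matrices with orthonormal columns, and set $f_A(U)=\det(AU)^q$.

We first compute $\mathbb Ef_A^2$. A standard Gaussian $n\times m$ matrix $G$ can be written as $G=U(G^\top G)^{1/2}$, with $U$ uniform and independent of $G^\top G$. Suppose that $A$ has orthonormal rows. Then
$$\det(AG)^2=\det(AU)^2\det(G^\top G).$$
By Gram–Schmidt, $\det(AG)^2$ is a product of independent chi-squared variables with $1,\dots,m$ degrees of freedom. Likewise $\det(G^\top G)$ is such a product with $n-m+1,\dots,n$ degrees of freedom. The $q$th moment of a chi-squared variable with $i$ degrees of freedom is $\prod_{l=0}^{q-1}(i+2l)$. Hence, for every $A$ of rank $m$,
$$\frac{\mathbb Ef_A^2}{\det(AA^\top)^q}=\prod_{l=0}^{q-1}\prod_{i=1}^m\frac{i+2l}{n-m+i+2l}.$$
The inner product equals $\frac{(m+2l)!\,(n-m+2l)!}{(2l)!\,(n+2l)!}$, which is symmetric in $m$ and $n-m$. We may therefore replace $m$ by $p$ in it. Each factor is then at most $(p+2q)/n$, so
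$$\mathbb Ef_A^2\le\det(AA^\top)^q\left(\frac{p+2q}{n}\right)^{pq}. \tag{3}$$

Let $\mathcal F$ be the linear span of the functions $f_A$, over all $A$ with at most $ms$ nonzeros. As a polynomial in the entries of $A$, $f_A(U)$ is homogeneous of degree $mq$. Its coefficients are fixed functions of $U$. When $A$ has at most $ms$ nonzeros, only monomials involving at most $ms$ distinct entries survive. Counting these monomials gives
$$M:=\dim\mathcal F\le\binom{mn}{ms}\binom{mq+ms}{ms}\le\left(\frac{e^2n(q+s)}{s^2}\right)^{ms}. \tag{4}$$

The functions in $\mathcal F$ are continuous and the law of $U$ has full support, so $\mathbb E[fg]$ is an inner product on $\mathcal F$. Let $\psi_1,\dots,\psi_M$ be an orthonormal basis. Since $\mathbb E\sum_j\psi_j(U)^2=M$, some $U_*$ satisfies $\sum_j\psi_j(U_*)^2\le M$. By Cauchy–Schwarz,
$$f(U_*)^2\le M\,\mathbb Ef^2\qquad\text{for all }f\in\mathcal F.$$
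Apply this to $f_A$, insert (3) and (4), and take $pq$th roots. ∎

*Proof of Theorem III.1.* Reveal the noise and the seed to the estimator; this cannot increase the optimal error. Each outcome is then equivalent to $a_i^\top x$. By induction on $i$, the posterior is the Gaussian prior conditioned on the linear equations for the vectors actually chosen. The conditional error is therefore at least $\mathcal E(A)$ for the realized matrix $A$. So it suffices to bound $\mathcal E(A)$ for every fixed $A$ with at most $ms$ nonzeros.

Let $U$ be given by Lemma III.3, and suppose that the right side of (1) is at most $\gamma\le1/2$. Put $\lambda=(2/\gamma)^p$ and $\Sigma=I+\lambda UU^\top$, so that $\tau_m(\Sigma)=n-m$. We claim that
$$\frac{\mathcal E(A)}{\tau_m(\Sigma)}\ge1+\frac{p}{n-m}\left(\frac1{2\gamma}-1\right). \tag{5}$$

If $A$ has rank less than $m$, then $\mathcal E(A)\ge\tau_{m-1}(\Sigma)>n-m+\lambda$. Since $\lambda\ge p/\gamma$, this gives (5).

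Otherwise let the columns of $N$ be an orthonormal basis of $\ker A$. The conditional covariance of $x$ is $N(N^\top\Sigma^{-1}N)^{-1}N^\top$, so
$$\mathcal E(A)=\operatorname{tr}\,(N^\top\Sigma^{-1}N)^{-1}.$$
The matrix $N^\top UU^\top N$ has rank at most $p$. Thus the eigenvalues of $I-N^\top UU^\top N$ are $n-m-p$ ones and some $c_1,\dots,c_p\in[0,1]$. The projection onto the row space of $A$ is $I-NN^\top$, and hence
$$\prod_ic_i=\det(I-U^\top NN^\top U)=\frac{\det(AU)^2}{\det(AA^\top)}\le\gamma^p .$$
Since $\Sigma^{-1}=I-\frac{\lambda}{1+\lambda}UU^\top$, the eigenvalues of $N^\top\Sigma^{-1}N$ are the same ones and the numbers $c_i+(1-c_i)/(1+\lambda)\le c_i+1/\lambda$. Moreover,
$$\prod_i(c_i+1/\lambda)\le\gamma^p+2^p/\lambda=2\gamma^p\le(2\gamma)^p .$$
The arithmetic–geometric mean inequality now gives $\mathcal E(A)\ge n-m-p+p/(2\gamma)$, which is (5).

For part 1, take $n=256s$ and $q=10s$, so that $p=m$. The right side of (1) is at most $\frac{21}{256}(2816e^2)^{1/10}<\frac14$. Apply (5) with $\gamma=1/4$.

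For part 2, put $u=m/s$ and $d=\big\lceil\sqrt{ms\ln(eu)}\,\big\rceil$. Since $1\le\ln(eu)\le u$, we have $s\le d\le m$. Take $n=m+d$ and $q=d$, so that $p=d$. The right side of (1) is at most
$$\frac{3d}{m}\,(4e^2u^2)^{1/\ln(eu)}\le\frac{12e^2d}{m}\le\frac{89d}{m}.$$
If $89d/m\le1/2$, then (5) shows that the ratio is at least $m/(178d)$. If not, the same bound holds for any $U$ and $\lambda$, because the ratio is at least one. Finally, $d\le2\sqrt{ms\ln(eu)}$ gives $m/(178d)\ge\varphi(u)/356$. ∎

*Proof of Lemma IV.1.* We show that for $1\le k<n$ some coordinate $i$ satisfies
$$\tau_{k-1}(\Sigma_{\{i\}})\le(1+1/k)\,\tau_k(\Sigma). \tag{6}$$
Applying this to the successive conditional covariances, for $k=m,\dots,d+1$, proves the lemma.

Let the columns of $U$ be $k$ leading orthonormal eigenvectors of $\Sigma$, and let $v_j^\top$ be the rows of $U$. Write $x=Uz+\xi$ with $z=U^\top x$. Then $\sum_j\|v_j\|^2=k$ and $\sum_j\mathbb E\xi_j^2=\tau_k(\Sigma)$. Hence some $i$ has $v_i\ne0$ and
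$$\mathbb E\xi_i^2/\|v_i\|^2\le\tau_k(\Sigma)/k .$$

Measure $x_i=v_i^\top z+\xi_i$ together with the $k-1$ components of $z$ orthogonal to $v_i$. Using $x_i$ in place of $v_i^\top z$ gives an estimate $\widehat z=z+v_i\xi_i/\|v_i\|^2$. Since $\xi$ is orthogonal to the range of $U$,
$$\mathbb E\|x-U\widehat z\|^2=\tau_k(\Sigma)+\mathbb E\xi_i^2/\|v_i\|^2 .$$
No estimate based on $x_i$ and $k-1$ further linear measurements has error below $\tau_{k-1}(\Sigma_{\{i\}})$. This proves (6). ∎

*Proof of Lemma IV.2.* Write $x'=Uz+\xi$ as above, with $d$ leading eigenvectors of $\Sigma'$. Apply Theorem A.1 to the rows of $U$, with $\omega_i=\mathbb E\xi_i^2$ and $r=4d$. If the dimension is at most $4d$, take all weights equal to one instead. Let $J$ be the support of the weights and $D=\operatorname{diag}(\sqrt{t_i})_{i\in J}$. Then
$$Dx'_J=Vz+\widetilde\xi,\qquad\sigma_{\min}(V)\ge\tfrac12,\qquad\mathbb E\|\widetilde\xi\|^2\le\tau_d(\Sigma'),$$
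where $V=DU_J$ consists of the weighted rows of $U$ indexed by $J$.

Let the rows of $Q$ be an orthonormal basis of the column space of $V$. Round the entries of $10\sqrt d\,Q$ to adjacent integers, independently and without bias. Call the result $Z$, and put $\Delta=Z-10\sqrt d\,Q$. For fixed unit vectors $a,a'$, Hoeffding's inequality gives
$$\mathbb P\big[a^\top\Delta a'>2.5\sqrt d\,\big]\le e^{-12.5d}.$$
Take $1/4$-nets of the two unit spheres, with at most $9^{5d}$ pairs of points in all. The norm $\|\Delta\|$ is at most twice the maximum of $a^\top\Delta a'$ over these pairs. As $5\ln9<12.5$, some outcome has $\|\Delta\|\le5\sqrt d$, and we fix it. Each row of $Z$ has $\ell_1$-norm at most $10\sqrt d\sqrt{|J|}+|J|\le24d$.

The matrix $\widetilde Q=Z/(10\sqrt d)$ satisfies $\|\widetilde Q-Q\|\le1/2$. Therefore $\|\widetilde Q\|\le3/2$, and for all $y\in\mathbb R^d$,
$$\|\widetilde QVy\|\ge\|Vy\|/2\ge\|y\|/4 .$$
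In particular $Z$ has rank $d$. The estimate $\widehat z=(\widetilde QV)^{-1}\widetilde QDx'_J$ obeys $\|\widehat z-z\|\le6\|\widetilde\xi\|$. Consequently
$$\mathbb E\|x'-U\widehat z\|^2=\mathbb E\|\xi\|^2+\mathbb E\|\widehat z-z\|^2\le37\tau_d(\Sigma').\qquad∎$$

*Proof of Lemma IV.3.* The factors in $D$ can be absorbed into the coefficients of the inputs, so it is enough to compute $Z$. Divide the inputs into at most $\lceil4d/b\rceil\le5d/b$ blocks of size at most $b$.

For each block, make a table of all nonzero integer combinations of its inputs with $\ell_1$-norm at most $b$. There are at most $2^b\binom{2b}{b}\le8^b$ entries. Each is a signed input, or an entry of smaller norm plus a signed input. So each costs one gate of fan-in at most two, and the tables account for the first term of (2).

An integer combination of $\ell_1$-norm $h$ within one block is a sum of $\lceil h/b\rceil$ table entries. Hence each row of $Z$ is a sum of at most $5d/b+24d/b=29d/b$ table entries. Add them along a chain in which each node takes the previous partial sum and up to $s-2$ new terms, the last node being the output. This uses at most
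$$\frac{29d}{b(s-2)}\le\frac{87d}{bs}$$
gates for each of the $d$ rows. ∎

*Proof of Lemma IV.4.* Identify each gate or output $v$ with its coefficient vector in $\mathbb R^n$. Its defining relation is
$$v=\sum_g\alpha_{vg}\,g+\sum_{j\in J}\beta_{vj}e_j,$$
with at most $s-1$ nonzero coefficients and with $g$ ranging over earlier gates. Assign distinct coordinates $\pi(g)\in R$ to the gates, and put
$$r_v=\sum_g\alpha_{vg}e_{\pi(g)}+\eta\sum_{j\in J}\beta_{vj}e_j .$$
The rows of $A_\eta$ are $e_{\pi(g)}-r_g$ for each gate $g$, $r_c$ for each output $c$, and $e_i$ for each unassigned $i\in R$. These are $|R|+d$ vectors, all $s$-sparse.

For every $v$ we have
$$r_v-\eta v=\sum_g\alpha_{vg}\,(e_{\pi(g)}-\eta g).$$
Induction along the gates shows that every vector $e_{\pi(g)}-\eta g$ lies in the row space of $A_\eta$. The same identity then shows that every output $c$ lies in it. Together with the unassigned $e_i$, these $|R|+d$ vectors converge to a basis of the required space. For small $\eta$ they are therefore independent, and so they span the row space of $A_\eta$. ∎

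*Proof of Theorem IV.5.* For $1\le d\le m$, choose $R$ by Lemma IV.1 and apply Lemma IV.2 to the remaining coordinates, centered at their conditional mean given $x_R$. The $m$ measurements $x_R$ and $ZDx_J$ then have error at most
$$37\,\frac{m+1}{d+1}\,\tau_m(\Sigma). \tag{7}$$
For $d=0$, Lemma IV.1 alone gives (7).

With $d=\min\{m,\lfloor s/4\rfloor\}$, these measurements are already $s$-sparse. Either $d=m$ or $(m+1)/(d+1)\le8u$, which proves the first bound.

Now let $u\ge e^8$, and take $b,d$ as in Algorithm 1. Then $b\ge\max\{1,(\ln u)/16\}$ and $8^b\le\sqrt u$. Also $u\ge e^{8b}\ge196b$, so $\sqrt{msb}=s\sqrt{ub}\ge14b$ and $d\ge b$. Since $d\le(m/14)\sqrt{b/u}$,
$$d+\frac{5d\,8^b}{b}+\frac{87d^2}{bs}\le\frac m{14}+\frac{5m}{14}+\frac{87m}{196}<m .$$
Thus the circuit of Lemma IV.3 has at most $m-d=|R|$ gates. By Lemma IV.4 and the continuity of $\mathcal E$, the limit of $\mathcal E(A_\eta)$ as $\eta\to0$ is at most (7). Finally,
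$$37\,\frac{m+1}{d+1}\le\frac{74\cdot14\,m}{\sqrt{msb}}\le4144\sqrt{u/\ln u}.\qquad∎$$

*Proof of Theorem II.2.* Put $u=m/s$. For $u\le1$, the lower bound is part 1 of Theorem III.1. For $u\ge1$, the two parts and monotonicity in $s$ give
$$\kappa(m,s)\ge\max\{1+1/256,\ \varphi(u)/356\},$$
which implies $\kappa(m,s)-1\ge c\,\varphi(u)$.

For the upper bound, suppose first that $u<1/C_0$. Apply Theorem A.2 to $X=\Sigma^{1/2}$ with $\varepsilon=C_0u$. The column space of $X'$ is spanned by vectors $Xa_1,\dots,Xa_m$, where the $a_i$ are supported on a common set of at most $s$ coordinates. The error $\mathcal E(A)$ equals the squared Frobenius distance from $X$ to its projection onto that space. Hence $\kappa(m,s)\le1+C_0u$. For $1/C_0\le u\le e^8$ use the first bound of Theorem IV.5, and for $u\ge e^8$ use the second. ∎

*Proof of Theorem IV.7.* Scale so that $\sigma=1$; then $\tau_m(\Sigma)=n-m$. Let $U$ be an $n\times m$ matrix with orthonormal columns and rows $v_j^\top$, whose range contains that of $\Sigma_0$. If $BU=I$, then $I-UB$ annihilates the low-rank part of the signal. The estimate $UBx$ therefore has error
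$$\|I-UB\|_F^2=n-2m+\|B\|_F^2. \tag{8}$$
We construct such a $B$ whose rows lie in an $m$-dimensional space with a 2-sparse basis.

*Choice of coordinates.* Let $T=71\sqrt m$, and choose $S\subseteq[n]$ to maximize $\det(U_S^\top U_S)/T^{|S|}$, where $U_S$ consists of the rows indexed by $S$. Put $V=U_S$, which has rank $m$, and write $|S|=m+d$. Adding or deleting one index and using the matrix determinant lemma gives
$$v_j^\top(V^\top V)^{-1}v_j\le T\quad(j\notin S),\qquad1-v_i^\top(V^\top V)^{-1}v_i\le1/T\quad(i\in S).$$
Let $F=U_{[n]\setminus S}V^+$. The first inequality gives $\|F\|_F^2\le T(n-m-d)$. Since $U$ has orthonormal columns,
$$\|V^+\|_F^2=m+\|F\|_F^2,\qquad\|V^+h\|^2\le\|h\|^2+\|Fh\|^2\quad(h\in\mathbb R^S). \tag{9}$$
If $d=0$, take $B=V^{-1}$ on the coordinates $S$, and (8) finishes the proof.

Assume $d\ge1$. Let the columns of $K$ be an orthonormal basis of $\ker V^\top$. By the second inequality, the rows $k_i^\top$ of $K$ satisfy $\|k_i\|^2\le1/T$. Summing gives $d\le(m+d)/T$, so $d\le2m/T$ and $d/T\le1/2500$.

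*Partition.* We split $S$ into $d$ parts $S_1,\dots,S_d$ such that
$$G_g:=\sum_{i\in S_g}k_ik_i^\top\succeq\frac1{4d}\,I\qquad(g\in[d]). \tag{10}$$
This is done by repeated halving, as in [17]. Suppose that a part has matrix $G\succeq\alpha I$, and let $\zeta=1/(T\alpha)\le1$. Theorem A.3, applied to the vectors $G^{-1/2}k_i$, splits it into two parts whose matrices are at most $(\frac12+\frac52\sqrt\zeta)G$. Each is then at least $\frac12(1-5\sqrt\zeta)G$.

Let $2^\ell$ be the least power of two that is at least $d$. We have
$$\sum_{j<\ell}5\sqrt{2^{j+1}/T}\le\frac{5\sqrt{2d/T}}{1-2^{-1/2}}<\frac12 .$$
By induction, after $j\le\ell$ rounds every part has matrix at least $2^{-j-1}I$. Merging surplus parts after round $\ell$ gives (10).

*Measurements.* Let $\Pi_g$ be the coordinate projection onto $S_g$. For an orthonormal basis $\theta_1,\dots,\theta_d$ of $\mathbb R^d$, define
$$h_g=\Pi_gKG_g^{-1}\theta_g,\qquad B=V^+\Big(I-\sum_gh_g\theta_g^\top K^\top\Big),$$
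and extend $B$ by zero outside $S$. Since $K^\top V=0$ and $K^\top h_g=\theta_g$, we have $BU=I$ and $Bh_g=0$ for all $g$.

The $h_g$ are nonzero and have disjoint supports. Their orthogonal complement in $\mathbb R^S$ thus has dimension $m$ and a 2-sparse basis. Indeed, in each part choose $j$ with $[h_g]_j\ne0$, and take $[h_g]_je_i-[h_g]_ie_j$ for $i\in S_g\setminus\{j\}$. Let these vectors be the rows of $A$. Then $Bx$ is a function of $Ax$.

*Error.* As $V^+K=0$ and the vectors $K\theta_g$ are orthonormal,
$$\|B\|_F^2=\|V^+\|_F^2+\sum_g\|V^+h_g\|^2 .$$
By (10), $\|\Pi_gKG_g^{-1}\|^2=\|G_g^{-1}\|\le4d$, and so $\|h_g\|^2\le4d$. For a uniformly random orthonormal basis,
$$\mathbb E\|Fh_g\|^2=\frac1d\,\|F\Pi_gKG_g^{-1}\|_F^2\le4\|F\Pi_g\|_F^2 .$$
Hence some basis has $\sum_g\|Fh_g\|^2\le4\|F\|_F^2$. For that basis, (9) and $4d\le5T$ give
$$\|B\|_F^2\le m+5\|F\|_F^2+4d^2\le m+5T(n-m).$$
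Substituting in (8) yields $\mathcal E(A)\le(1+5T)(n-m)$, as required. ∎
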